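\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}{\par\noindent{\sc Proof.}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\true}{\mathbf{1}}
\newcommand{\false}{\mathbf{0}}
\newcommand{\Sem}{\mathcal{S}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\pSK}{\mathit{pSK}}
\newcommand{\gSK}{\mathit{gSK}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\ext}{\sqsubseteq}

\title{Paradox, symmetry and closed semikernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walicki and Dyrkolbotn interpret an inconsistent discourse, presented as a digraph, by its maximal closed semikernels, and show that these agree on which statements are paradoxical. We prove a converse. Consider any semantics of finitely branching digraphs which is closed under substitution of atoms, is classical wherever no paradox is involved, admits justified truth-values, and minimizes paradox. If it never has to choose which of two symmetric statements to call paradoxical, then its models on digraphs without sinks are exactly the maximal closed semikernels. With sinks, its paradoxical statements lie between two explicit bounds, and both bounds are attained. Symmetry can be traded for complexity: a semantics of this kind which departs from closed semikernels on a single finite digraph without sinks has a $\Sigma^p_2$-hard credulous reasoning problem, while for closed semikernels this problem is in NP.
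\end{abstract}

\section{Introduction}

A semantics of paradox must say which statements are paradoxical, and should accuse as few as possible. Minimization alone does not settle the matter, since there are usually several minimal accusations. Walicki and Dyrkolbotn \cite{WD} avoid choosing among them by requiring that everything a paradoxical statement refers to be paradoxical too. Presenting a discourse as a digraph $G$, they take as its models the maximal semikernels closed in this sense. All these models have the same set $G^\bot$ of paradoxical statements, and direct resolution identifies it. The price is considerable: in ``This statement is false and the sun is a star'', even the second conjunct counts as paradoxical. The closure condition is motivated in \cite{WD} informally, and we ask whether it is necessary. Can another semantics single out a unique set of paradoxical statements, while accusing fewer?

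We answer this for all semantics satisfying three conditions, called jointly \emph{regularity}: closure under substitution of atoms, classical evaluation where no paradox is involved, and admission of justified truth-values. Nothing is assumed about the number of truth-values or about the way in which the semantics is defined. Instead of uniqueness we assume only \emph{impartiality}: minimizing paradox does not force a choice between statements exchanged by a symmetry of the discourse. On discourses without sinks, that is, without statements true outright, every regular, impartial semantics has exactly the models of \cite{WD}. In the presence of sinks one can accuse fewer statements, by first evaluating the grounded ones and only then applying closed semikernels. This acquits the sun, and no regular, impartial semantics acquits anything more.

Section \ref{sec:back} recalls digraphs and closed semikernels. Section \ref{sec:sem} introduces regularity and impartiality, with the two semantics which turn out to be extreme. Section \ref{sec:main} proves the main result, Theorem \ref{thm:main}. Section \ref{sec:reas} shows that on finite graphs every regular semantics violating its conclusions makes credulous reasoning $\Sigma^p_2$-hard. Section \ref{sec:tab} considers regular, impartial semantics given by truth tables. With three values, they have the models of \cite{WD} also in the presence of sinks, and with finitely many values they must accuse some grounded statements.

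\section{Digraphs, valuations and tokens}\label{sec:back}

A \emph{graph} is a directed graph, possibly with loops, in which each vertex $x$ has a finite set $A_G(x)$ of out-neighbours.\footnote{This is the finitary setting of \cite{WD}; infinitely branching graphs are not treated here. All our constructions preserve finiteness, so the results hold also when ``graph'' is read as ``finite graph'' throughout, in the assumptions as well as in the conclusions.} It represents the discourse in which each $x$ says that all its out-neighbours are false,
\[x\leftrightarrow\bigwedge_{y\in A_G(x)}\neg y.\]
A \emph{sink} has no out-neighbours and represents a fact. A set $P\subseteq G$ is \emph{self-contained} if no edge leaves it. Sets of vertices are identified with the subgraphs they induce.

A \emph{valuation} is a map $\alpha:G\to\{\true,\false,\bot\}$. The vertices with value $\bot$ form the set $\alpha^\bot$. The others are \emph{decided} and form $\dom(\alpha)$. We write $\alpha\ext\beta$, and say that $\beta$ \emph{extends} $\alpha$, if the two agree on $\dom(\alpha)$. The strong Kleene value of what $x$ says is
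\[
\widehat\alpha(x)=
\begin{cases}
\false & \text{if $\alpha(y)=\true$ for some $y\in A_G(x)$},\\
\true & \text{if $\alpha(y)=\false$ for all $y\in A_G(x)$},\\
\bot & \text{otherwise.}
\end{cases}
\]
A vertex is \emph{justified} if $\alpha(x)=\widehat\alpha(x)\ne\bot$. It remains so in every extension of $\alpha$. A justified vertex with a loop is false, and one of its other out-neighbours is true. A valuation justifying all vertices is a classical model of the discourse; we call it, like its set of true vertices, a \emph{kernel}.

A valuation $\alpha$ is \emph{closed} if every decided vertex is justified and $\alpha^\bot$ is self-contained. These are the 3-partitions given by the closed semikernels of \cite{WD}, and $\pSK(G)$ denotes their set. Those with inclusion-maximal domain form $\Mod(G)$. The next fact contains \cite[Theorem 3.10]{WD}.\footnote{Closed valuations are the autarkies of the clausal form of the discourse, and the proof is the usual composition of autarkies, see \cite{Kullmann}.}

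\begin{Fact}\label{f:unique}
Every closed valuation extends to a member of $\Mod(G)$, and all members of $\Mod(G)$ have the same set $G^\bot$ of undecided vertices.
\end{Fact}
\begin{Proof}
Well-order $\pSK(G)$, starting with the given valuation. Let $\sigma(x)=\delta(x)$ for the first $\delta$ deciding $x$, and $\sigma(x)=\bot$ if there is none. The valuations preceding this $\delta$ leave $x$, and hence $A_G(x)$, undecided. So $\sigma$ extends $\delta$ on $A_G(x)$ and justifies $x$. The set $\sigma^\bot$ is an intersection of self-contained sets. Thus $\sigma$ is closed, and its domain contains that of every closed valuation.
\end{Proof}

A \emph{fixed point} is a valuation with $\alpha=\widehat\alpha$. Iterating $\alpha\mapsto\widehat\alpha$ from the constant $\bot$ gives the $\ext$-least one, $g_G$, whose decided vertices are called \emph{grounded} \cite{Kripke}. The remaining vertices induce the \emph{core} $G^\circ$. Each vertex of the core has an out-neighbour in the core, and its out-neighbours outside the core are false under $g_G$. So $G^\circ$ has no sinks, and $G^\circ=G$ if $G$ has none.

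\begin{Example}\label{ex:two}
In the following graphs, $\circlearrowleft$ marks a loop at the adjacent vertex:
\[F:\quad \circlearrowleft f\to y\to s
\qquad\qquad
E:\quad \circlearrowleft f\to a\rightleftarrows a'\leftarrow f'\circlearrowleft\]
The first is the statement about the sun, from \cite{WD}. Its core is the liar $f$, while $F^\bot=F$. The second has no sinks and no kernel. Making $a$ true justifies everything except $f'$, and making $a'$ true justifies everything except $f$. Neither valuation is closed, and $E^\bot=E$.
\end{Example}

A \emph{fibration} \cite{BV} is a map $\pi:H\to G$ sending $A_H(x)$ bijectively onto $A_G(\pi(x))$ for every $x\in H$. It is a substitution of atoms which turns each equivalence of $H$ into an equivalence of $G$. We call $x$ a \emph{token} of $\pi(x)$. Isomorphisms, inclusions of self-contained sets, and the projection onto $G$ of a disjoint union of such sets are fibrations. For every valuation $\alpha$ of $G$ we have $\widehat{\alpha\pi}=\widehat\alpha\pi$, and hence $g_H=g_G\pi$.

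\section{Semantics of paradox}\label{sec:sem}

Whatever machinery a semantics uses, in the end it classifies statements as true, false or paradoxical. We retain only this outcome. A \emph{semantics} $\Sem$ assigns to each graph $G$ a nonempty set $\Sem(G)$ of \emph{admitted} valuations. Its \emph{models} are the admitted valuations with inclusion-maximal domain. It is \emph{regular} if it satisfies the following conditions.
\begin{itemize}
\item[(R1)] If $\alpha\in\Sem(G)$ and $\pi:H\to G$ is a fibration, then $\alpha\pi\in\Sem(H)$.
\item[(R2)] If $\alpha\in\Sem(G)$ decides $x$ and all of $A_G(x)$, then it justifies $x$.
\item[(R3)] If $P\subseteq G$ is self-contained, $\alpha|_P\in\Sem(P)$, and $\alpha$ justifies every vertex outside $P$, then $\alpha\in\Sem(G)$.
\end{itemize}
Condition (R1) is closure under substitution. It permits, but does not require, equal treatment of all tokens of a statement. Condition (R2) makes the semantics classical where no paradox is involved. It says nothing about statements referring to paradoxical ones, which may receive any values. By (R3), adding statements with justified values to an acceptably evaluated discourse gives again an acceptably evaluated one. In particular, a statement denying a truth may be called false, whatever else it denies. Taking $P=\emptyset$ shows that kernels are admitted, so by (R2) the models of a consistent discourse are its kernels.

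Any requirement on the values at $x$ and $A_G(x)$, imposed at every $x$, yields (R1)--(R3) if it holds at justified vertices and implies (R2). We obtain in this way four regular semantics:
\begin{itemize}
\item[(i)] $\alpha(x)=\false$ iff $\widehat\alpha(x)=\false$;
\item[(ii)] as (i), and $x$ is justified if decided;
\item[(iii)] $\alpha(x)=\widehat\alpha(x)$ unless one of the two is $\bot$;
\item[(iv)] $x$ is justified, or $x$ and all of $A_G(x)$ are undecided.
\end{itemize}
The first two describe independent sets and semikernels. With the edges reversed, their models are the stage \cite{Verheij} and the semi-stable \cite{CCD} extensions of argumentation theory. The third gives the minimally inconsistent LP models \cite{Priest} of the discourse, and the last is $\pSK$.

On the graph $E$, each of the first three has one model accusing only $f$ and another accusing only $f'$, although nothing distinguishes these statements. We call $\Sem$ \emph{impartial} if such choices can always be avoided:
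\begin{itemize}
\item[(I)] For every $\alpha\in\Sem(G)$ there is $\gamma\in\Sem(G)$ such that $\dom(\gamma)$ contains $\dom(\alpha)$ and is invariant under all automorphisms of $G$.
\end{itemize}
For finite graphs, this says that the paradoxical set of each model is invariant. The truth-values need not be, so the 2-cycle keeps its two kernels. If every graph has an admitted valuation with the greatest domain, as in Fact \ref{f:unique}, then (I) follows by (R1). In particular, $\pSK$ is impartial.\footnote{Comparing semantics by the principles they satisfy is an established method in argumentation theory, surveyed in \cite{TV}. Agreement with kernels whenever these exist is one of the postulates of \cite{CCD}. We know of no earlier characterization of the semantics of \cite{WD} by such principles.}

Another impartial semantics arises by settling the facts first. Let $\gSK(G)$ consist of the valuations which agree with $g_G$ outside the core, and with some member of $\pSK(G^\circ)$ on it. By Fact \ref{f:unique}, all its models have the paradoxical set $(G^\circ)^\bot$. In $F$, it accuses only $f$.

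\begin{Fact}\label{f:gsk}
A valuation $\sigma$ belongs to $\gSK(G)$ iff it is a fixed point and, for every edge $x\to y$,
\[\sigma(y)=\false\ \text{ and }\ g_G(y)\neq\false\quad\Longrightarrow\quad\sigma(x)\ne\bot.\tag{$*$}\]
The semantics $\gSK$ is regular and impartial.
\end{Fact}
\begin{Proof}
Every fixed point extends $g_G$. An extension of $g_G$ is a fixed point iff its restriction to the core is one. In a graph without sinks, the closed valuations are exactly the fixed points with no edge from an undecided vertex to a false one. Condition $(*)$ says that the core has no such edge, which proves the equivalence.

Fixed points and $(*)$ are preserved by composition with a fibration $\pi:H\to G$, since $g_H=g_G\pi$. This gives (R1), while (R2) holds for all fixed points. A valuation as in (R3) is a fixed point whose undecided vertices lie in $P$, and it satisfies $(*)$ because $g_P=g_G|_P$. Finally, (I) holds since there is a greatest domain.
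\end{Proof}

One half of the comparison with $\pSK$ needs only regularity. Let $\delta\triangleright\alpha$ be the valuation equal to $\delta$ on $\dom(\delta)$ and to $\alpha$ elsewhere.

\begin{Fact}\label{f:upper}
Let $\Sem$ be regular and $G$ any graph.
\begin{enumerate}
\item If $\alpha\in\Sem(G)$ and $\delta\in\pSK(G)$, then $\delta\triangleright\alpha\in\Sem(G)$.
\item Every model $\gamma$ of $G$ has $\gamma^\bot\subseteq G^\bot$.
\item If every member of $\Sem(G)$ extends to a closed valuation, then the models of $G$ are exactly $\Mod(G)$.
\end{enumerate}
\end{Fact}
\begin{Proof}
1. The restriction of $\alpha$ to the self-contained set $\delta^\bot$ is admitted by (R1). All other vertices are justified, so (R3) applies.

2. For $\delta\in\Mod(G)$, the domain of $\delta\triangleright\gamma$ contains that of $\gamma$, and hence equals it.

3. No admitted $\alpha$ decides a vertex of $G^\bot$. So each $\delta\in\Mod(G)$ equals $\delta\triangleright\alpha$, is admitted, and is a model. Conversely, by point 2 a model decides all of $G\setminus G^\bot$, so it equals its closed extension.
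\end{Proof}

\section{Symmetry forces closure}\label{sec:main}

The other half takes three steps. Impartiality yields an extension property. This property forces admitted values to be compatible with a fixed point. Applied to suitably chosen new tokens, it then forces $(*)$ as well. Throughout the section, $\Sem$ is regular.

The valuation $\delta\triangleright\alpha$ decides $\dom(\delta)$ by overwriting $\alpha$. We call $\Sem$ \emph{extensible} if overwriting is never needed:
\begin{itemize}
\item[(E)] For all $G$, $\alpha\in\Sem(G)$ and $\delta\in\pSK(G)$, some $\gamma\in\Sem(G)$ extends $\alpha$ and decides $\dom(\delta)$.
\end{itemize}

Fix $G,\alpha,\delta$ as in (E). A \emph{guarded copy} of $G$, whose \emph{switch} is a vertex $t$ outside it, consists of a copy of $G$ and the following new vertices, its \emph{guards}:
\[
\begin{array}{ll}
c_v\text{ with }A(c_v)=\{c_v,t,v\} & \text{for each $v$ with }\alpha(v)=\true,\\[.5ex]
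c_v,d_v\text{ with }A(c_v)=\{c_v,t,d_v\},\ A(d_v)=\{t,v\}\quad & \text{for each $v$ with }\alpha(v)=\false.
\end{array}
\]
A valuation \emph{fills} the guarded copy if it decides its guards and its copy of $\dom(\alpha)\cup\dom(\delta)$. For each value of the switch, the guarded copy has a \emph{standard} valuation. If $t$ is false, this is $\alpha$, with all $d_v$ true and all $c_v$ false. If $t$ is true, it is $\delta\triangleright\alpha$, with all guards false. The latter valuation fills the copy.

\begin{Fact}\label{f:guard}
Let $W$ arise from a graph $B$ by adding disjoint guarded copies with switches in $B$.
\begin{enumerate}
\item Every kernel of $B$, extended by the standard valuations, belongs to $\Sem(W)$.
\item If $\gamma\in\Sem(W)$ fills a guarded copy and makes its switch false, then the restriction of $\gamma$ to this copy of $G$ is as required in (E).
\end{enumerate}
\end{Fact}
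\begin{Proof}
1. Let $P$ consist of the copies of $G$ with false switches and the sets $\delta^\bot$ in the other copies. It is self-contained, and the valuation on it is $\alpha\pi$ for the evident fibration $\pi:P\to G$. All other vertices are justified: those of $B$ by the kernel, those in the copies by $\delta$, and the guards by their definition. So (R1) and (R3) apply.

2. The restriction is admitted by (R1), and decides $\dom(\delta)$. By (R2), all guards are justified. Since $c_v$ has a loop and $t$ is false, the third out-neighbour of $c_v$ is true. If $\alpha(v)=\true$, this gives $\gamma(v)=\true$. If $\alpha(v)=\false$, it gives $\gamma(d_v)=\true$, and so $\gamma(v)=\false$.
\end{Proof}

\begin{Lemma}\label{l:ext}
Every regular, impartial semantics is extensible.
\end{Lemma}
\begin{Proof}
Let $B$ be the 2-cycle $t_0\rightleftarrows t_1$, and add one guarded copy at each $t_i$. By Fact \ref{f:guard}.1, some admitted valuation decides $B$ and fills the copy at $t_1$. An automorphism exchanges the two switches and their copies. So, by (I), some admitted valuation decides $B$ and fills both copies. By (R2) it makes one switch false, and Fact \ref{f:guard}.2 applies.
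\end{Proof}

To exploit (E), we need a consistent discourse containing many tokens of the statements of $G$. The graph $\widetilde G$ is built in layers. Layer $0$ has the tokens $(x,0)$ and $(x,1)$ of each $x\in G$, with edges $(x,i)\to(y,1-i)$ for $y\in A_G(x)$.\footnote{This doubling corresponds to the alternation used for computing the well-founded model of a logic program \cite{VG}.} For each $x$ and each choice of one token of every $y\in A_G(x)$ from layers $0,\dots,n$, layer $n+1$ has a new token of $x$, with the chosen tokens as its out-neighbours. If $G$ is finite, the last layer has number $|G|+1$. Otherwise we take all layers $n\in\omega$. Sending tokens to their originals is a fibration $\widetilde G\to G$.

\begin{Fact}\label{f:tokens}
For every graph $G$:
\begin{enumerate}
\item $\widetilde G$ has a kernel making $(y,0)$ true for all $y$ with $g_G(y)\ne\false$.
\item Given any kernel of $\widetilde G$, let $\sigma(x)$ be the common value of all tokens of $x$, or $\bot$ if they disagree. Then $\sigma$ is a fixed point of $G$.
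\end{enumerate}
\end{Fact}
\begin{Proof}
1. In layer $0$, make $(x,0)$ true iff $g_G(x)\neq\false$, make $(x,1)$ true iff $g_G(x)=\true$, and make the other vertices false. This is a kernel of layer $0$, since $g_G$ is a fixed point. It extends to the further layers by evaluating them in order.

2. First, every value taken by some token of $y$ is taken by one in a layer which is not the last. This needs an argument only for finite $G$. Let $T_n$ be the set of pairs $\langle y,b\rangle$ such that a token of $y$ in layers $0,\dots,n$ has value $b$. Then $|G|\le|T_n|\le 2|G|$, and $T_{n+1}$ contains $T_n$ and is determined by it. Hence $T_{|G|}=T_{|G|+1}$.

Consequently, if we choose for every $y\in A_G(x)$ a value taken by some token of $y$, then the out-neighbours of some token of $x$ have exactly the chosen values. It follows that $x$ has a true token iff every $y\in A_G(x)$ has a false one, and that $x$ has a false token iff some $y\in A_G(x)$ has a true one. Negating these equivalences gives $\sigma(x)=\false\Leftrightarrow\widehat\sigma(x)=\false$ and $\sigma(x)=\true\Leftrightarrow\widehat\sigma(x)=\true$.
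\end{Proof}

Under (E), every admitted valuation of $G$ thus extends to a fixed point: we transfer it to $\widetilde G$, extend it to a kernel, and read off $\sigma$. Such a $\sigma$ may still violate $(*)$ at an edge $x\to y$. We therefore add a token of $x$ which refers, instead of $y$, to the token $(y,0)$. The latter can be true, so the new token can be decided. By (E), it can be decided without changing the values already given, and the next fixed point has to respect its value. As the fixed point may change in the process, we repeat it.

\begin{Lemma}\label{l:main}
If $\Sem$ is regular and extensible, then every $\alpha\in\Sem(G)$ extends to a member of $\gSK(G)$.
\end{Lemma}
\begin{Proof}
We construct graphs $G=G_0\subseteq G_1\subseteq\cdots$, each self-contained in the next, and valuations $\gamma_i\in\Sem(G_i)$, starting from $\gamma_0=\alpha$.

Write $y_i$ for the token $(y,0)$ in $\widetilde{G_i}$. The graph $G_{i+1}$ is the disjoint union of $G_i$ and $\widetilde{G_i}$, together with a new vertex $p^i_{xy}$ for each edge $x\to y$ of $G$ with $g_G(y)\ne\false$, where
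\[A(p^i_{xy})=(A_G(x)\setminus\{y\})\cup\{y_i\}.\]
Let $\pi_i:G_{i+1}\to G_i$ be the identity on $G_i$ and the projection on $\widetilde{G_i}$, and let it send $p^i_{xy}$ to $x$. It is a fibration, so $\gamma_i\pi_i\in\Sem(G_{i+1})$.

Let $\delta_i$ be $\bot$ on $G_i$, the kernel from Fact \ref{f:tokens}.1 on $\widetilde{G_i}$, and $\false$ on all $p^i_{xy}$. Since $g_{G_i}$ agrees with $g_G$ on $G$, the out-neighbour $y_i$ of $p^i_{xy}$ is true. Hence $\delta_i$ is closed. By (E), there is $\gamma_{i+1}\in\Sem(G_{i+1})$ which extends $\gamma_i\pi_i$ and decides all of $G_{i+1}\setminus G_i$.

By (R2), $\gamma_{i+1}$ restricts to a kernel of $\widetilde{G_i}$. Let $\sigma_i$ be the fixed point of $G_i$ obtained from it by Fact \ref{f:tokens}.2. Then:
\begin{itemize}
\item[(a)] $\gamma_i\ext\sigma_i$, because $\gamma_i\pi_i\ext\gamma_{i+1}$.
\item[(b)] For $j>i$, the restriction of $\sigma_j$ to $G_{i+1}$ extends $\gamma_{i+1}$, by (a) and because each $\gamma_{k+1}$ extends $\gamma_k$ on $G_k$.
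\item[(c)] If $\sigma_i(y)=\false$, then $\gamma_{i+1}(y_i)=\false$, by the definition of $\sigma_i$.
\end{itemize}

Each $\sigma_i|_G$ is a fixed point of $G$ extending $\alpha$. By compactness of $\{\true,\false,\bot\}^G$, there is a valuation $\sigma$ of $G$ which, on every finite set, agrees with infinitely many $\sigma_i$. Since $G$ is finitely branching, $\sigma$ is also a fixed point extending $\alpha$.

It remains to verify $(*)$. Let $x\to y$ be an edge of $G$ with $\sigma(y)=\false$ and $g_G(y)\neq\false$. Choose $i<j$ such that $\sigma_i$ and $\sigma_j$ agree with $\sigma$ at $x$ and $y$. By (c) and (b), $\sigma_j(y_i)=\false=\sigma_j(y)$. So, under $\sigma_j$, the out-neighbours of $x$ have the same values as those of $p^i_{xy}$. As $\sigma_j$ is a fixed point and $\gamma_{i+1}$ decides $p^i_{xy}$, point (b) gives
\[\sigma(x)=\sigma_j(x)=\sigma_j(p^i_{xy})=\gamma_{i+1}(p^i_{xy})\neq\bot.\]
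Thus $\sigma\in\gSK(G)$ by Fact \ref{f:gsk}.
\end{Proof}

No member of $\gSK(G)$ decides a vertex of $(G^\circ)^\bot$, and $\gSK(G)=\pSK(G)$ when $G$ has no sinks. Lemmas \ref{l:ext} and \ref{l:main}, with Fact \ref{f:upper}, therefore give the main result.

\begin{Theorem}\label{thm:main}
Let $\Sem$ be regular and impartial, or just regular and extensible. For every graph $G$:
\begin{enumerate}
\item every valuation in $\Sem(G)$ extends to a member of $\gSK(G)$;
\item every model $\gamma$ of $G$ satisfies $(G^\circ)^\bot\subseteq\gamma^\bot\subseteq G^\bot$;
\item if $G$ has no sinks, then its models are exactly $\Mod(G)$.
\end{enumerate}
The two bounds in point 2 are attained, on all graphs, by the regular and impartial semantics $\gSK$ and $\pSK$, respectively.
\end{Theorem}

On graphs without sinks, justification of the decided statements, closure, and uniqueness of the paradoxical set are thus all consequences of the assumptions. None of the four conditions can be omitted from point 3. Example (ii) satisfies all but (I). Admitting all valuations satisfies all but (R2), and admitting only the constant $\bot$ satisfies all but (R3). Finally, let $L$ be the set of liars, the vertices $x$ with $A_G(x)=\{x\}$. Admitting the closed valuations of $G\setminus L$, with $L$ undecided, satisfies all but (R1). This semantics makes true a statement which only denies a liar, while $\Mod$ leaves it undecided.

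\section{Reasoning}\label{sec:reas}

Direct resolution derives both $x$ and $\neg x$ from the clausal form of $G$ exactly when $x\in G^\bot$, by \cite[Theorem 4.9 and (4.10)]{WD}. Theorem \ref{thm:main} makes this diagnosis independent of the choice of a regular, impartial semantics. An atom proved contradictory from the core is paradoxical in all their models, and an atom not proved contradictory from the whole graph is paradoxical in none.

One might prefer to give up impartiality in return for smaller paradoxical sets, as examples (i)--(iii) do. This has an unavoidable computational cost. The \emph{credulous problem} for $\Sem$ asks, given a finite graph $W$, a vertex $u$ and a set $D\subseteq W$, whether some model of $W$ makes $u$ true and decides all of $D$. For $\pSK$ and $\gSK$ it is in NP. It suffices to guess an admitted valuation with these properties, since it extends to a model by Fact \ref{f:unique}.

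\begin{Lemma}\label{l:hard}
If $\Sem$ is regular and (E) fails for some finite graph, then the credulous problem for $\Sem$ is $\Sigma^p_2$-hard.
\end{Lemma}
\begin{Proof}
Fix a finite $G$, with $\alpha$ and $\delta$, for which (E) fails, and use them for forming guarded copies. By Fact \ref{f:guard}.2,
\[\text{no admitted valuation fills a guarded copy while making its switch false.}\tag{$\dagger$}\]
We reduce from the $\Sigma^p_2$-complete problem whether $\exists X\forall Y\neg\psi$ holds, where $\psi(X,Y)$ is in conjunctive normal form.

Let $u$ be a fresh variable. The graph $B$ has a 2-cycle $z\rightleftarrows z'$ for each $z\in X\cup Y\cup\{u\}$. For each clause $C$ of $\psi$, it has a vertex $f_C$ with
\[A(f_C)=\{f_C,u\}\cup\{z\mid z\in C\}\cup\{z'\mid\neg z\in C\}.\]
Its kernels correspond to the assignments satisfying $u\lor\psi$. Obtain $W$ by adding a guarded copy at $u'$ and, for each $x\in X$, one at $x$ and one at $x'$. Let $D$ consist of $B$ and of $\dom(\alpha)$ in the copy at $u'$. As $G$ is fixed, the construction takes polynomial time.

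Suppose that $a$ is an assignment to $X$ for which $\psi(a,Y)$ is unsatisfiable. Take a kernel of $B$ agreeing with $a$ and making $u$ true. Its standard extension $\beta$ is admitted by Fact \ref{f:guard}.1, and decides $D$. Since $W$ is finite, there is a model $\gamma$ with $\dom(\gamma)\supseteq\dom(\beta)$. By (R2), it restricts to a kernel of $B$. It fills every copy whose switch is true under $\beta$, so by $(\dagger)$ these switches are true under $\gamma$. Hence $\gamma$ agrees with $a$, and must make $u$ true.

Conversely, let $\gamma$ be a model deciding $D$ and making $u$ true. It restricts to a kernel of $B$; let $a$ be its assignment to $X$. Since $\gamma(u')=\false$, it does not fill the copy at $u'$. Suppose that $\psi(a,b)$ holds for some $b$. Let $P$ consist of the 2-cycles for $X$, their guarded copies, and $\delta^\bot$ in the copy at $u'$. This set is self-contained. Define $\gamma'$ as $\gamma$ on $P$, and on $B$ as the kernel given by $a$, $b$ and $u=\false$. On the rest of the copy at $u'$ let it be $\delta$, with all guards false. Every vertex outside $P$ is justified, so $\gamma'$ is admitted by (R1) and (R3), and $\dom(\gamma')\supseteq\dom(\gamma)\supseteq D$. In particular, $\gamma'$ fills the copy at $u'$, which contradicts the maximality of $\gamma$. Thus $\psi(a,Y)$ is unsatisfiable.
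\end{Proof}

If (E) does not fail for any finite graph, Theorem \ref{thm:main} applies to the restriction of $\Sem$ to finite graphs. This gives a dichotomy.\footnote{For the stage and semi-stable semantics, $\Sigma^p_2$-hardness is known already with $D=\emptyset$ \cite{DW}; a similar result for another generalization of kernels is in \cite{AR}. Our reduction follows the pattern used for circumscription in \cite{EG}. What is new is that any single failure of (E) supplies the gadget it needs.}

\begin{Theorem}\label{thm:dich}
For every regular semantics, either points 1--3 of Theorem \ref{thm:main} hold for all finite graphs, or the credulous problem is $\Sigma^p_2$-hard.
\end{Theorem}

Unless $\mathrm{NP}=\mathrm{coNP}$, every regular semantics whose credulous problem is in NP has therefore the models $\Mod(G)$ on all finite graphs without sinks.

\section{A remark on truth tables}\label{sec:tab}

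The two extreme semantics disagree about the sun in the graph $F$. Walicki and Dyrkolbotn argue that it must share the blame, while $\gSK$ shows that regularity and uniqueness do not force this. Their conclusion is forced, however, if the semantics can record about a statement only whether it is true, false or paradoxical.

A \emph{table} over a set $V$ of values consists of a map $r:V\to\{\true,\false,\bot\}$ and a set $\rho(M)\subseteq V$ for each finite multiset $M$ over $V$. We allow $\rho(M)$ to have several elements, as in the nondeterministic matrices of \cite{AL}, or none. A \emph{labelling} is a map $\lambda:G\to V$ such that, for every $x$, the value $\lambda(x)$ belongs to $\rho$ of the multiset of values at $A_G(x)$. The semantics given by the table admits the valuations $r\lambda$. The table is \emph{three-valued} if $V=\{\true,\false,\bot\}$ and $r$ is the identity, as in examples (i)--(iv).

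\begin{Corollary}\label{c:three}
If a regular, impartial semantics is given by a three-valued table, then its models are exactly $\Mod(G)$ for every graph $G$, with or without sinks.
\end{Corollary}
\begin{Proof}
The graphs on one and on two vertices with all possible edges, including loops, have no sinks and no closed valuation except the constant $\bot$. By Theorem \ref{thm:main} this valuation is admitted, so $\bot\in\rho(\bot)$ and $\bot\in\rho(\bot,\bot)$. The graph $s\rightleftarrows s'\circlearrowleft$ has a kernel making $s$ true and $s'$ false. Kernels are admitted, so $\true\in\rho(\false)$ and $\false\in\rho(\false,\true)$.

Let $\alpha\in\Sem(G)$. Obtain $G'$ by adding, for each sink $s$, a new vertex $s'$ with the edges $s\rightleftarrows s'\circlearrowleft$. By (R2), $\alpha(s)$ is $\true$ or $\bot$. Give $s'$ the value $\false$ in the first case and $\bot$ in the second. The four entries above show that the resulting valuation of $G'$ is admitted. Since $G'$ has no sinks, it extends to a closed valuation $\sigma$. No $s'$ is true under $\sigma$, because of its loop, so no former sink is false. Hence $\sigma|_G$ is a closed valuation of $G$ extending $\alpha$, and Fact \ref{f:upper}.3 applies.
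\end{Proof}

With infinitely many values, a table can record how a statement is grounded. Add the natural numbers as new values, letting $r$ send the even ones to $\true$ and the odd ones to $\false$. If $M$ contains an even number, allow only the successor of the least such number. If $M$ consists of odd numbers, allow only the successor of the greatest, or the number $0$ when $M$ is empty. Otherwise, delete the numbers from $M$ and use the table of $\pSK$. By induction on the numbers, a numbered vertex is grounded and has its value under $g_G$. By induction on the construction of $g_G$, each grounded vertex must receive the number of the stage at which it is decided, counting from $0$. This table therefore gives $\gSK$. Finitely many values do not suffice.

\begin{Corollary}\label{c:finite}
If a regular, impartial semantics is given by a table with finitely many values, then some finite graph has a grounded vertex which is paradoxical in all its models.
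\end{Corollary}
\begin{Proof}
For $n=|V|$, lengthen $F$ to
\[\circlearrowleft f\to y_{2n+1}\to y_{2n}\to\cdots\to y_0.\]
Suppose that $r\lambda$ decides the grounded vertex $y_{2n+1}$, for some labelling $\lambda$. By Theorem \ref{thm:main}.1, it makes this vertex false. There are $i<j\le n$ with $\lambda(y_{2i})=\lambda(y_{2j})$. Redirect the edge $y_{2i+1}\to y_{2i}$ to $y_{2j}$, and delete $y_0,\dots,y_{2i}$. The resulting graph has no sinks, and $\lambda$ restricts to a labelling of it. So it has a closed valuation making $y_{2n+1}$ false. But in such a valuation $f$ can be neither justified nor undecided.
\end{Proof}

A finite table cannot tell a long chain of reports ending in a fact from one running into a circle. Within regular and impartial semantics given by tables, acquitting all grounded statements is thus possible, but only with infinitely many values.

\end{document}
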